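# Ready to Forget, Bound to Regret: The Deletion Capacity of Limited-Memory Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

How many deletions can a streaming learner certify if it stores only a few vectors? We answer this for online least squares in $d$ dimensions, up to logarithmic factors. Let $T$ be the horizon, $L$ the loss of the best linear predictor, and $m$ the deletion capacity. With $\widetilde O(d)$ bits, on sufficiently long streams of polynomial length, the optimal regret is
$$
\widetilde\Theta\Bigl(\sqrt L+\min\bigl\{\sqrt{mL},\ (m^2T)^{1/3}\bigr\}\Bigr).
$$
Equivalently, the capacity at average regret $\gamma$ is $\widetilde\Theta(\max\{\gamma^{3/2}T,\ \gamma^2T^2/L\})$. The lower bound allows arbitrary randomized learning and deletion rules. Up to a factor $d/s$, it persists for every memory size $s\le d^{2-\kappa}$. With quadratic memory it disappears.

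## 1 Introduction

A model on a small device must learn from a stream, honor deletion requests, and do both without keeping the data. Stewart [1] calls such a learner and unlearner a *memory pair*. That paper replaces the Hessian by a few L-BFGS curvature vectors. It also proposes that deletion capacity should grow as data arrive, and grow faster on streams with small gradients.

Its capacity formula is a sufficient condition for one algorithm. The analysis assumes that each loss is strongly convex, which fails for its own example, the squared loss, once $d>1$. So the underlying question remains: what capacity can *any* limited-memory pair achieve?

Least squares isolates the role of memory. With $\widetilde O(d^2)$ bits one can store $\sum x_tx_t^\top$ and $\sum y_tx_t$ and delete any number of points exactly by subtraction [2]. Clipped ridge regression then has regret $O(d\log T)$ on streams of insertions [3]. We show that below quadratic memory, being ready to delete costs regret polynomial in $T$, even if no deletion ever arrives. At nearly linear memory we determine this cost.

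## 2 Stream-Native Learning

We place three requirements on a pair.

- *Bounded state:* only $s$ bits persist between events.
- *A deployed model:* the pair publishes a weight vector before each example arrives.
- *Certified deletion:* after at most $m$ deletions, that vector is indistinguishable from one trained without the deleted examples.

### 2.1 Contributions

1. **A lower bound for all memory pairs.** Theorem 2, our main result, covers every update rule, with unlimited computation and horizons up to any fixed power of $d$.
2. **Matching algorithms.** Two simple pairs attain the bound with $\widetilde O(d)$ bits (Theorem 1). Neither takes a corrective step on deletion. At this memory size, no quasi-Newton or other deletion step improves on them by more than logarithmic factors.
3. **Adaptive capacity.** An easy stream increases the capacity only when its average loss $L/T$ falls below about $\sqrt\gamma$ (Corollary 1).
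4. **Replenishment.** Capacity can grow as $t^{1/4}$ while regret stays $\widetilde O(\sqrt t)$. The exponent $1/4$ is optimal (Corollary 2).

**Design intuition.** A stream in $\mathbb R^d$ can present a limited-memory learner with $K\gg d$ feature vectors whose labels each look uncertain at scale $K^{-1/2}$. Show each vector $T/K$ times. Deleting $m$ of its copies moves its mean label by $mK/T$. When these scales agree, the unlearner must reproduce the learner's response to a changed label. That response involves an inverse covariance matrix, which the state cannot hold. This gives $K=(T/m)^{2/3}$ and regret $T/K=(m^2T)^{1/3}$.

## 3 Preliminaries

In slot $t\le T$ the pair publishes $w_t\in\mathbb R^d$ and receives $(x_t,y_t)$ with $\|x_t\|\le1$ and $|y_t|\le1$. Its prediction $\hat y_t$ is $w_t\cdot x_t$ clipped to $[-1,1]$. Clipping only reduces the loss, so our lower bound also covers unclipped predictions. Define
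$$
L^*=\min_{\|u\|\le1}\sum_t(u\cdot x_t-y_t)^2,\qquad \mathrm{Reg}=\sum_t(\hat y_t-y_t)^2-L^*.
$$
For unit features without clipping, the squared-gradient statistic $S_T$ of [1] equals $4(L^*+\mathrm{Reg})$. Thus $L^*$ measures the same kind of easiness.

Between slots the pair may receive requests $\mathrm{delete}(t,x_t,y_t)$. Streams are fixed in advance. As in [4], the *replay* of a stream has no requests and a blank in each deleted slot. Our blank is the example $(0,0)$.

**Definition 1 (Memory pair).** An $s$-bit pair has a state in $\{0,1\}^s$. Each event updates the state, and the model is a function of the state. These maps are arbitrary measurable functions. They may use the slot number and a private read-only random tape for free.

**Definition 2 (Certified capacity).** The pair is $(\varepsilon,\delta)$-*certified with capacity* $m$ if, after every stream prefix with at most $m$ deletions, its model $w$ and its model $\tilde w$ on the replay satisfy
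$$
\Pr[w\in E]\le e^\varepsilon\Pr[\tilde w\in E]+\delta\quad\text{for all measurable }E.
$$

Tildes hide powers of $\log(dT)$, with $\varepsilon$ constant and $\delta$ at least inverse polynomial. For matrices, $\|\cdot\|$ is the operator norm.

## 4 Related Work

### 4.1 Optimization with Limited Memory

Quadratic memory lower bounds are known for streaming regression [5, 6], and memory–query trade-offs for convex optimization and feasibility [7–10]. These do not involve deletions. Our nested schedule of random subspaces adapts Blanchard's construction [8]. The principle that a small state yields few independent near-null vectors comes from [7]. Lemma 2 uses the pinning method [11, 12], in a way inspired by linearity testing [13].

### 4.2 Machine Unlearning and Certification

Sekhari et al. [14] introduced deletion capacity and used a stored Hessian to improve on differential privacy. Huang and Canonne [15] proved tight bounds for unlearners that keep no side information. Hu, Schölkopf and Sanyal [4] gave regret upper bounds for online unlearning, with overhead polynomial in the dimension. Batch memory lower bounds appear in [16–18]. Regehr, Kamath and Lowy [19] obtained near-optimal batch rates and left storage constraints open.

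**Relation to earlier results.** Our algorithms assemble known tools: tree aggregation [20, 21], stability through subsampling [22], and isolated copies [23]. The exponent $2/3$ also occurs for private linear models in high dimension [24]. The new part is the lower bound on the cost of deletion, which holds for pairs that need not be private and for $T$ far beyond $d^2$. Its last step is in the spirit of fingerprinting [25].

## 5 Memory Pairs

### 5.1 The Noise Pair

Let $\Lambda=1+\lceil\log_2T\rceil$ and $\sigma^2=32\Lambda m^2\ln(1/\delta)/\varepsilon^2$.

> **Algorithm 1.** When a dyadic interval $I$ of slots begins, initialize a register $Y_I\sim\mathcal N(0,\sigma^2I_d)$.
>
> - **Predict:** $w_t=-\eta\sum_IY_I$, summed over the dyadic decomposition of $[1,t-1]$.
> - **Insert:** add $g_t=(\hat y_t-y_t)x_t$ to each $Y_I$ with $t\in I$.
> - **Delete:** do nothing.

Only two registers per level need to be kept.

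### 5.2 The Sampling Pair

> **Algorithm 2.** Keep $\lceil\log_2(T/\delta)\rceil$ copies of a vector $w$, initially zero. Each copy selects each slot independently with probability $1/(2m)$, using the tape.
>
> - **Predict:** publish the first surviving copy, or zero if there is none.
> - **Insert:** each copy that selects $t$ moves to the projection of $w-\eta(w\cdot x_t-y_t)x_t$ onto the unit ball.
> - **Delete:** erase every copy that selected the deleted slot.

### 5.3 A Replenishing Odometer

For an unbounded stream, restart Algorithm 1 at each slot $2^j$ with capacity $\lceil2^{(j+1)/4}\rceil$. A restart erases all earlier influence. The odometer therefore counts only deletions from the current epoch.

## 6 Theoretical Evaluation

All proofs are in the appendix.

### 6.1 Regret with Certified Deletions

**Theorem 1 (Achievable regret).** Let $0<\varepsilon\le1$, $0<\delta\le1/4$ and $1\le m\le L\le T$. There is an $(\varepsilon,\delta)$-certified pair with capacity $m$ and $O(d\log^2\frac{dT}{\varepsilon\delta})$ bits such that, on every stream with at most $m$ deletions and $L^*\le L$,
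$$
\mathbb E\,\mathrm{Reg}=O\Bigl(\min\Bigl\{\sqrt{mL},\ \sqrt L+\bigl(m^2T\Lambda^2\ln(1/\delta)/\varepsilon^2\bigr)^{1/3}\Bigr\}\Bigr).
$$

**Theorem 2 (Unavoidable regret).** Fix $a\ge2$ and $\kappa\in(0,1)$. There is $c>0$ such that the following holds for all large $d$. Suppose
$$
d\le s\le d^{2-\kappa},\qquad m\ge1,\qquad md\le L\le T,\qquad md^{3/2}\le T\le d^a .
$$
For every $s$-bit pair that is $(1,1/4)$-certified with capacity $m$, there is a stream **without deletions** on which $L^*\le L$ and
$$
\mathbb E\,\mathrm{Reg}\ \ge\ c\sqrt L+c\,\frac ds\,\min\bigl\{\sqrt{mL},\ (m^2T)^{1/3}\bigr\}.
$$

At the memory size of Theorem 1, the two bounds agree up to logarithmic factors.

### 6.2 Adaptive Deletion Capacity & Sample Complexity

**Corollary 1 ($\gamma$-deletion capacity).** Let $C$ be a large constant, suppose $C\sqrt L\le\gamma T\le L\le T$, and put
$$
m_\gamma=\max\{\gamma^{3/2}T,\ \gamma^2T^2/L\}.
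$$
With $\widetilde O(d)$ bits, regret $\gamma T$ on all streams with $L^*\le L$ is attainable at capacity $\widetilde\Omega(m_\gamma)$. If $m=\lceil C(s/d)^2m_\gamma\rceil$ satisfies the hypotheses of Theorem 2, no $s$-bit pair attains it at capacity $m$.

**Corollary 2 (Replenishment).** The pair of Section 5.3 certifies every stream that has at most $t^{1/4}$ deletions by each slot $t$. Its regret is $\widetilde O(\sqrt T)$ at every horizon. For fixed $b>1/4$ and $d^3\le T\le d^a$, no pair with $\widetilde O(d)$ bits attains this regret while certifying $t^b$ deletions by slot $t$.

**Interpretation.** For unrestricted streams ($L=T$), the sample complexity at nearly linear memory is $\widetilde\Theta(\gamma^{-2}+m\gamma^{-3/2})$. The long-stream hypothesis then says that $\gamma$ is below about $1/d$. This is the natural range, since on isotropic unit features the zero predictor already has excess risk at most $1/d$ in a well-specified model.

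## 7 Conclusion

Limited-memory deletion capacity does replenish and does adapt to easy data, as [1] proposed. For least squares we have determined both rates.

The lower bound concerns pairs that publish a weight vector, at polynomial horizons. We do not know whether its factor $d/s$ is tight between linear and quadratic memory. Algorithm 1 certifies its entire state and needs only fresh randomness. Algorithm 2 certifies its models and rereads its tape.

## 8 Appendix

### 8.1 Proof of Theorem 1

Let $u$ attain $L^*$. We use whichever algorithm has the smaller bound.

**Certification of Algorithm 1.** Let $m_I$ count the deleted slots in $I$. Reveal the registers in order of completion, with unfinished ones last. The models used during $I$ are functions of previously revealed registers. Given those registers, $Y_I$ is Gaussian with covariance $\sigma^2I_d$ in both the run and its replay, and the means differ by at most $2m_I$.

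Since $\sum_Im_I^2\le\Lambda m^2$, adaptive composition [26] gives $\rho$-zCDP with
$$
\rho=\frac{2\Lambda m^2}{\sigma^2}=\frac{\varepsilon^2}{16\ln(1/\delta)}.
$$
This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishability [26]. The first parameter is at most $\varepsilon$.

**Regret of Algorithm 1.** Put $v_t=-\eta\sum_{t'<t}g_{t'}$, $n_t=x_t\cdot(w_t-v_t)$ and $p_t=u\cdot x_t$. The variable $n_t$ involves only the initial noise. It is centered, with variance at most $\eta^2\sigma^2\Lambda$. Clipping gives $(\hat y_t-y_t)(\hat y_t-w_t\cdot x_t)\le0$, so
$$
\begin{aligned}
(\hat y_t-y_t)^2-(p_t-y_t)^2&=2(\hat y_t-y_t)(\hat y_t-p_t)-(\hat y_t-p_t)^2\\
&\le2g_t\cdot(v_t-u)+2(\hat y_t-y_t)n_t-(\hat y_t-p_t)^2\\
&\le2g_t\cdot(v_t-u)+2(p_t-y_t)n_t+n_t^2 .
\end{aligned}
$$
The middle term has mean zero. Telescoping $\|v_t-u\|^2$ yields
$$
\mathbb E\,\mathrm{Reg}\le1/\eta+\eta(L+\mathbb E\,\mathrm{Reg})+T\eta^2\sigma^2\Lambda .
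$$
Take $\eta=\min\{1/2,\ L^{-1/2},\ (T\sigma^2\Lambda)^{-1/3}\}$.

**Certification of Algorithm 2.** Copies survive independently, each with probability at least $1/2$. Conditioning on which copies survive does not affect selections outside the deleted slots. Blanks cause no update. So the first survivor has exactly the law of the first copy on the replay. No copy survives with probability at most $\delta/T$.

**Regret of Algorithm 2.** Write $\ell_t(w)=(w\cdot x_t-y_t)^2$, which is at most $4$ on the unit ball. Let $U$ be the set of slots ever deleted, and condition on all selections in $U$. This fixes the interval $I_j$ during which copy $j$ is published, and the number $k_j$ of slots it selects in $U$. Telescoping gives
$$
\sum_{t\in I_j\text{ selected by }j}\bigl[(1-\eta)\ell_t(w_t)-\ell_t(u)\bigr]\le4/\eta .
$$
Outside $U$, the selection of $t$ is independent of $w_t$. Hence the same sum over all $t\in I_j\setminus U$ has conditional mean at most $2m(4/\eta+4k_j)$.

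Copy $j$ is published only if every earlier copy selects a slot of $U$. That event has probability at most $2^{1-j}$ and is independent of $k_j$, and $\mathbb Ek_j\le1/2$. Slots in $U$ add at most $4m$, and slots with no survivor add $O(1)$ in expectation. Therefore
$$
(1-\eta)(L^*+\mathbb E\,\mathrm{Reg})-L^*=O(m/\eta).
$$
Take $\eta=\frac12\sqrt{m/L}$.

**Precision.** Use a sufficiently fine grid of inverse polynomial mesh. In Algorithm 2, round iterates toward zero. In Algorithm 1, round gradients toward zero, round the initial noise to the nearest grid point, and store coordinates modulo a large polynomial in $dT\sigma$. Each stored register is then a function of a Gaussian register, so certification is preserved. Rounding and overflow add $O(1)$ expected regret. ∎

### 8.2 A Stream That Keeps Its Labels Uncertain

From now on $c,C$ denote positive constants depending only on $a$ and $\kappa$. "With high probability" means $1-o(1)$ as $d\to\infty$, uniformly over algorithms. We use three standard facts [27, 28].

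- **(F1)** A standard Gaussian matrix with larger dimension $p$ has norm at most $3\sqrt p$ with probability $1-e^{-\Omega(p)}$.
- **(F2)** Let $B$ be a uniformly random $h\times n$ matrix with orthonormal rows. There is an absolute constant $C_0$ such that, on any fixed subspace of dimension at most $h/C_0$, we have $\|Bz\|\ge\frac12\sqrt{h/n}\,\|z\|$ with probability $1-e^{-\Omega(h)}$.
- **(F3)** For standard Gaussian $g$, $|g^\top Ag-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|t$ with probability at least $1-2e^{-t}$. If $A\succeq0$, then $g^\top Ag\ge\operatorname{tr}A-2\|A\|_F\sqrt t$ with probability at least $1-e^{-t}$.

**The game.** For an integer $1\le N\le d^{\kappa/2}$ and a small constant $\beta\le1/8$, set
$$
P=1+\lceil2a/\kappa\rceil,\quad n=\Bigl\lfloor\frac d{2(P+1)}\Bigr\rfloor,\quad h=\Bigl\lfloor\frac n{2N}\Bigr\rfloor,\quad q=\lfloor\beta n\rfloor,\quad Q=N^{P-1}.
$$
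Independently draw standard Gaussian $n\times d$ matrices $W,A_1,\dots,A_P$ and a vector $u\sim\mathcal N(0,I_d/(100d))$.

The game has $Q$ steps. For $2\le p\le P$, a uniformly random $h\times n$ matrix $B_p$ with orthonormal rows is redrawn every $N^{p-2}$ steps, starting at the first. Let $Z$ stack $A_1,B_2A_2,\dots,B_PA_P$. At each step $Z$ is a standard Gaussian matrix with $r=n+(P-1)h$ rows.

In each step, draw a fresh standard Gaussian $q\times r$ matrix $G$. Normalize the rows of $GZ$ to obtain $X$, with unit rows $x_1,\dots,x_q$. Put $\theta=Xu$.

A *player* has permanent access to $\omega=(W,Wu,\omega_0)$, where $\omega_0$ is independent randomness. It enters a step with an $s$-bit state $M$ and replaces it by a function of $(M,\omega,X,\theta)$. Its initial state depends only on $\omega_0$.

**Lemma 1 (No accurate linear model).** Fix a step. Let $F$ be a random matrix with $r$ columns and at most $n/2$ rows, independent of $u$, $\omega$, all $A_p$ and $B_p$, and earlier steps. Let $\hat w$ be computed from $(M,\omega,F,FZ,FZu)$ and independent randomness. With high probability,
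$$
\|Z(\hat w-u)\|\ge c\sqrt{d/Q}.
$$

*Proof.* Put $e=\hat w-u$. The component of $u$ orthogonal to all rows of $W,A_1,\dots,A_P$ is never observed. It is Gaussian in at least $d/2$ dimensions, so $\|e\|\ge1/20$ with high probability.

Fix $\Gamma_1>0$ and put $\Gamma_{p+1}=C\sqrt N\,\Gamma_p$. We claim that for $p<P$,
$$
\Pr\bigl[\|Ze\|\le\Gamma_1,\ \|A_pe\|\le\Gamma_p,\ \|A_{p+1}e\|>\Gamma_{p+1}\bigr]=o(1).\tag{1}
$$

**Rewinding.** Go back to the start of the step in which the current $B_{p+1}$ was drawn, and let $M_p$ be the state then. From there, the computation of $e$ uses at most $n/2$ linear combinations of the rows of $A_p$. For $p=1$ they come from $F$. For $p\ge2$ they come from at most $N$ values of $B_p$.

Take $n'=\lfloor n/2\rfloor$ orthonormal combinations orthogonal to these. They form a standard Gaussian matrix $A'$ with $\|A'z\|\le\|A_pz\|$ for all $z$. It is independent of all inputs to the computation other than $M_p$.

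Rerun the computation with $d^2$ independent draws of $B_{p+1}$, holding everything else fixed. This gives errors $e_1,\dots,e_{d^2}$, and each rerun has the law of the original. Put $\rho=7\Gamma_p/\sqrt{n'}$. Scan the errors in order. *Select* $e_i$ if $\|A'e_i\|\le\Gamma_p$ and $e_i$ is at distance more than $\rho$ from the span $\mathcal V_i$ of those already selected.

**Few errors are selected.** Fix a value of $M_p$ and $k=\lceil s/n'\rceil$ indices. The corresponding errors are independent of $A'$. Suppose each is at distance more than $\rho$ from the span of its predecessors. Given the predecessors' images under $A'$, its image is Gaussian with independent coordinates of variance at least $\rho^2$. Bounding the density and multiplying by the volume of a ball, this image has norm at most $\Gamma_p$ with probability at most $4^{-n'}$.

A union bound shows that $k$ errors are selected with probability at most $2^sd^{2k}4^{-kn'}=o(1)$. So for a uniformly random $i$, with high probability $e_i$ is not selected and $\dim\mathcal V_i<k$.

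**Passing to the next level.** The $i$th draw of $B_{p+1}$ is independent of $(\mathcal V_i,A_{p+1})$. Since $k=O(d^{1-\kappa})=o(h)$, (F2) applies to the subspace $A_{p+1}\mathcal V_i$.

Suppose the first two inequalities in (1) hold in the $i$th rerun. Then $e_i=e'+e''$ with $e'\in\mathcal V_i$ and $\|e''\|\le\rho$. By (F1), $\|A_{p+1}e''\|\le C\Gamma_p$. Hence
$$
\|A_{p+1}e'\|\le2\sqrt{n/h}\,\|B_{p+1}A_{p+1}e'\|\le2\sqrt{n/h}\,(\Gamma_1+C\Gamma_p).
$$
This proves (1).

Finally, the whole game uses at most $n/2$ combinations of the rows of $A_P$. The corresponding $A'$ is independent of $e$, so $\|A_Pe\|\ge c\sqrt d$ with high probability. Since $\Gamma_P=C^{P-1}\sqrt Q\,\Gamma_1$, taking $\Gamma_1$ to be a small multiple of $\sqrt{d/Q}$ completes the proof. ∎

The next lemma rules out nonlinear knowledge of the labels as well. Write $\mathbf 1_i$ for the $i$th basis vector.

**Lemma 2 (A shifted label is undetectable).** There are constants $\beta,c_0\in(0,1)$ such that the following holds with $\nu=c_0/\sqrt{dQ}$ and $d$ large. For every player, step and $i\le q$, the laws of
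$$
(M,\omega,X,\theta)\quad\text{and}\quad(M,\omega,X,\theta+\nu\mathbf 1_i)
$$
are within total variation distance $0.01$.

*Proof.* By symmetry we shift the last label. Write the first $q-1$ rows of $G$ as $\Psi R_{<q}$. Here $R$ is a Haar orthogonal $r\times r$ matrix, $R_{<q}$ is its first $q-1$ rows, and $\Psi$ is triangular and independent of $R$.

Let $\tilde Z=R\,[Z,\ Zu]$, with rows $z_1,\dots,z_r\in\mathbb R^{d+1}$. Put $\mathcal C_i=(M,\omega,\Psi,z_1,\dots,z_i)$. Given $\mathcal C_i$, the law of the remaining rows is invariant under orthogonal mixing of those rows. Let $J$ be a constant chosen below.

**Step 1: pinning.** Let $H_i$ be the differential entropy of $z_{i+1}$ given $\mathcal C_i$, and let $H_i^\circ$ be the same with $M$ omitted. Exchangeability makes $H_i$ nonincreasing. The differences $H_i^\circ-H_i$ are nonnegative, and by the chain rule they sum to at most $s$.

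Without $M$, the posterior of $u$ is Gaussian with covariance $(100d)^{-1}$ times a projection of rank $d-n-i\ge d/2$. So $H_i^\circ$ varies by $O(1)$ over $i<r$. Some $i\ge r/2$ has $H_i^\circ-H_i=O(s/d)$. It follows that $H_q-H_{2q}=O(s/d)$.

We can therefore fix $i\in[q,2q-J]$ with $H_i-H_{i+J}=O(s/d^2)=o(1)$. Put $\mathcal C=\mathcal C_i$. Given $\mathcal C$, the mean relative entropy of $(z_{i+1},\dots,z_{i+J})$ from the product of its marginals is
$$
\sum_{j=0}^{J-1}(H_i-H_{i+j})=o(1).\tag{2}
$$
Note that $\mathcal C$ determines $M$, $\omega$ and the first $q-1$ labeled samples.

**Step 2: a second way to draw the last sample.** Let $\tilde Z^1=\tilde Z,\tilde Z^2,\dots,\tilde Z^J$ be conditionally independent copies given $\mathcal C$. Stack them as $[\mathbf Z,\mathbf y]$. For an independent standard Gaussian $\mathbf g\in\mathbb R^{Jr}$, define
$$
(x^*,\theta^*)=\frac{(\mathbf Z^\top\mathbf g,\ \mathbf y\cdot\mathbf g)}{\|\mathbf Z^\top\mathbf g\|}.
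$$
We claim that $(\mathcal C,x^*,\theta^*)$ is within total variation $O(\sqrt\beta)+o(1)$ of $(\mathcal C,x_q,\theta_q)$, with an absolute implied constant.

Let $g\sim\mathcal N(0,I_i)$, and let $\chi,\chi_1,\dots,\chi_J$ be independent chi variables with $r-i$ degrees of freedom. By orthogonal invariance, the true last sample before normalization has the conditional law of
$$
\sum_{j\le i}g_jz_j+\chi z_{i+1}.
$$
The starred sample before normalization has the conditional law of $\sqrt J\sum_{j\le i}g_jz_j+\sum_{j\le J}\chi_jz^j_{i+1}$. By (2) and Pinsker's inequality, we may replace $z^j_{i+1}$ by $z_{i+j}$ at cost $o(1)$. Invariance then gives the law of
$$
\sqrt J\Bigl(\sum_{j\le i}g_jz_j+\bar\chi z_{i+1}\Bigr),\qquad\bar\chi^2=\frac1J\sum_j\chi_j^2 .
$$
Positive scalars vanish on normalization, so it remains to compare $g/\chi$ with $g/\bar\chi$. Given the chi variables, their distance is $O(\sqrt i\,|\chi/\bar\chi-1|)$. Its mean is $O(\sqrt{i/r})=O(\sqrt\beta)$, which proves the claim.

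Now put $\Delta=\min_w\|\mathbf Zw-\mathbf y\|$. Given $\mathcal C$, the copies and $\mathbf Z^\top\mathbf g$, the variable $\mathbf y\cdot\mathbf g$ is Gaussian with standard deviation $\Delta$. Also $\|\mathbf Z^\top\mathbf g\|\le Jd$ with high probability. The distance in the lemma is therefore at most
$$
O(\sqrt\beta)+o(1)+\mathbb E\min\{1,\ \nu Jd/\Delta\}.\tag{3}
$$

**Step 3: $\Delta$ is large.** Let $S$ be an independent uniformly random $\lfloor n/4\rfloor\times r$ matrix with orthonormal rows. Let $\hat w$ be a least-squares fit to the labeled rows of $S\tilde Z^1,\tilde Z^2,\dots,\tilde Z^J$.

Copies $2,\dots,J$ can be sampled from $\mathcal C$ using a fixed kernel. So $\hat w$ uses at most $i+n/4\le n/2$ labeled combinations of the rows of $Z$, and Lemma 1 applies to it.

Let $w^\circ$ attain $\Delta$. Split $\mathbf Z(\hat w-w^\circ)=(v,v')$, where $v$ is the first block. The Pythagorean identity for least squares gives $\|Sv\|^2+\|v'\|^2\le\Delta^2$.

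Let $\Pi$ project onto the column space of $\mathbf Z$, and let $\Pi_{11}$ be its first diagonal block. Exchangeability of the copies gives $\mathbb E\operatorname{tr}\Pi_{11}\le d/J$. Let $\mathcal E$ be the span of the eigenvectors of $\Pi_{11}$ with eigenvalue above $1/2$. With probability at least $1-\beta$, $\dim\mathcal E\le2d/(\beta J)$. Choose $J$ so large that (F2) then applies to $S$ on $\mathcal E$.

Since $\Pi$ fixes $(v,v')$, we have $\|(I-\Pi_{11})v\|\le\|v'\|\le\Delta$. So $v$ is within $2\Delta$ of its projection $v_{\mathcal E}$ onto $\mathcal E$, and $\|Sv_{\mathcal E}\|\le3\Delta$. By (F2), $\|v\|\le C\Delta$. Thus
$$
\|Z(\hat w-u)\|\le\|v\|+\Delta\le C\Delta .
$$
Lemma 1 now gives $\Delta\ge c\sqrt{d/Q}$ with probability at least $1-\beta-o(1)$. Choosing $\beta$ small, then $J$, then $c_0$ small makes (3) less than $0.01$. ∎

### 8.3 What a Small State Can Know About a Covariance

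**Lemma 3.** Let $X,D$ be fixed $q\times d$ matrices with $\|X\|\le10$, and let $1\le k\le q$. Put $E=I-W^\top W/n$. Outside an event of probability $3e^{-nk/16}$, the bound $\|W\|\le3\sqrt d$ implies
$$
|\operatorname{tr}(XED^\top)|\le C\sqrt k\,\bigl(\|XD^\top\|_F+\|WD^\top\|_F/\sqrt d\bigr).
$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D$. Let $\Pi$ project onto its top $k$ left singular vectors. By Cauchy–Schwarz,
$$
|\operatorname{tr}(XED^\top\Pi)|\le\sqrt k\,\bigl(\|XD^\top\|_F+\|X\|\|W\|\|WD^\top\|_F/n\bigr).
$$

It remains to treat $D'=(I-\Pi)D$. Put $V=\sum_j\min\{\sigma_j,\sigma_k\}^2$. Then $\|D'\|_F^2\le V$ and $\|D'\|^2\le\sigma_k^2\le V/k$.

The quantity $\|WD^\top\|_F^2$ is a sum of independent $\chi^2_n$ variables with weights $\sigma_j^2$. Cap these weights at $\sigma_k^2$ and apply the lower tail in (F3) with $t=nk/16$. This gives $\|WD^\top\|_F^2\ge nV/2$.

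Apply the two-sided bound in (F3), with the same $t$, to the block-diagonal matrix with $n$ blocks $D'^\top X$. This gives
$$
|\operatorname{tr}(XED'^\top)|\le\|X\|\sqrt{kV}\le10\sqrt{2k/n}\,\|WD^\top\|_F .\qquad∎
$$

### 8.4 Proof of Theorem 2

It suffices to prove the two terms separately. We ignore the event $\|u\|>1/8$, on which labels may be truncated. Its probability is $e^{-\Omega(d)}$, which is negligible because $T\le d^a$.

**Parameters for the deletion term.** Put
$$
K=\min\{(T/m)^{2/3},\ L/m\},\qquad N=\lfloor(K/d)^{1/(P-1)}\rfloor .
$$
The hypotheses give $d\le K\le d^a$. So $N$ is admissible, $dQ=\Theta(K)$, and $\nu=\Theta(K^{-1/2})$. Let $H=\lfloor c'dm\sqrt K\rfloor$, with $c'$ small enough that
$$
QH\le T,\qquad100\nu QH\le L/2,\qquad H\nu/q\le m/100.\tag{4}
$$

**The stream.** Fix a uniformly shifted grid of mesh $100\nu$ on $\mathbb R$. Each step of the game produces a *period* of $H$ slots. In that period let $\mu_i$ be $\theta_i$ rounded up to the grid, and put
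$$
b_i=\mu_i-\theta_i,\qquad\pi(b)=b/(1-2b).
$$
Generate each slot with independent coins.

- With probability $1/2$, show a uniformly random normalized row $x$ of $W$, with label $u\cdot x$.
- Otherwise choose $i\le q$ and $\xi\in[0,1]$ uniformly. Show $(x_i,\mu_i)$ if $\xi\ge1/2$, show $(x_i,\mu_i-1/2)$ if $\xi\le\pi(b_i)$, and show a blank in the remaining case.

Pad with blanks to length $T$. Running the pair on this stream defines a player, with the tape, grid and coins placed in $\omega_0$. The stream has three properties.

1. *Labels are unbiased.* Since $b/2=\pi(b)(1/2-b)$, the mean label of $x_i$ is $\theta_i$. The expected regret against $u$ is therefore $\sum_t\mathbb E(\hat y_t-u\cdot x_t)^2$.
2. *The comparator's loss is small.* Given the game and grid, the losses of $u$ are independent, lie in $[0,1]$, and have mean at most $100\nu$. By (4) and a Chernoff bound, $L^*\le L$ except with probability $e^{-\Omega(d)}$.
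3. *Deletions implement a shift.* Replace $\theta_i$ by $\theta_i+\nu$ in one period, keeping the coins. With probability $0.99$, $\mu_i$ is unchanged, and the only effect is to blank some copies of $x_i$. Since $\pi'\le2$ on the relevant range, the expected number blanked is at most $H\nu/q$. By (4), with probability at least $0.98$ the shifted stream is a replay after at most $m$ deletions.

Let $\alpha QH$ be the expected regret against $u$. We will show that
$$
\alpha\ge c_1\nu^2d/s\tag{5}
$$
for a small constant $c_1$. By property 2, some fixed stream with $L^*\le L$ then has expected regret at least $c(d/s)m\sqrt K$. This is the required deletion term.

Suppose that (5) fails. The constants below do not depend on $c_1$.

**The learner is accurate at some slot.** Fix a slot $t\le QH$ whose expected regret against $u$ is at most $\alpha$. Let $w$ be its model, and let $X,\theta$ belong to its period. With high probability $\|X\|\le10$, $\|W\|\le3\sqrt d$, and all rows of $W$ have squared norm at most $2d$. The first bound follows from (F1), since the rows of $GZ$ have norm $(1+o(1))\sqrt{rd}$.

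Each of the $n+q$ feature vectors appears in slot $t$ with probability at least $1/(2n)$. By Markov's inequality, with probability at least $0.995$ their squared prediction errors sum to at most $400n\alpha$. For small $c_1$ this is below $9/16$, so none of these predictions is clipped.

Call $w$ *$i$-good for $\theta$* if
$$
\|Xw-\theta\|^2+\|W(w-u)\|^2/d\le800d\alpha,\tag{6}
$$
$$
\bigl|x_i\cdot w-\theta_i-x_i^\top W^\top W(w-u)/n\bigr|\le\nu/4.\tag{7}
$$
On the preceding events (6) holds. The squares of the left sides of (7) then sum over $i$ to at most $Cd\alpha$. For small $c_1$, at most $q/1000$ indices violate (7). So for uniformly random $i$, the model $w$ is $i$-good for $\theta$ with probability at least $0.99$.

**The unlearner must follow the shift.** The model $w$ and the property of being $i$-good are both functions of $(M,\omega,X,\theta)$, because $u$ enters (6) and (7) only through $Wu$. By Lemma 2, the model at slot $t$ of the shifted stream is $i$-good for $\theta+\nu\mathbf 1_i$ with probability at least $0.98$.

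Now run the original stream through slot $t-1$, and request deletion of the slots that the shift would have blanked so far. Call the resulting model $w^{(i)}$. If property 3 fails, set $w^{(i)}=w$.

Condition on everything except the pair's tape. This fixes the stream, the requests and the set of good models, so Definition 2 applies. After averaging, $w^{(i)}$ fails to be $i$-good for $\theta+\nu\mathbf 1_i$ with probability at most
$$
0.02+0.02e+1/4<0.33 .
$$

Let $\mathcal I$ be the set of indices for which both goodness statements hold. Then $\mathbb E|\mathcal I|\ge0.66q$, so $|\mathcal I|\ge q/2$ with probability at least $0.3$.

Let $D$ have row $w^{(i)}-w$ for $i\in\mathcal I$ and zero rows elsewhere. When $|\mathcal I|\ge q/2$, subtracting the two instances of (7) and using (6) gives
$$
\operatorname{tr}(XED^\top)\ge q\nu/4,\qquad\|XD^\top\|_F+\|WD^\top\|_F/\sqrt d\le C\sqrt q\,(\sqrt{d\alpha}+\nu).\tag{8}
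$$

**The state is too small.** Condition on all the underlying randomness except $W$. This fixes $X$, the tape and every deletion request. Then $D$ is determined by $\mathcal I$ and the state before slot $t$. It therefore belongs to a list of at most $2^{s+q}$ matrices that does not depend on $W$.

Apply Lemma 3 to the entire list with $k=\lceil16(s+2q)/n\rceil=O(s/d)$. The union bound fails with probability $o(1)$. Together with (8), it yields
$$
q\nu\le C\sqrt{kq}\,(\sqrt{d\alpha}+\nu).
$$
Since $k=o(q)$ and $q=\Theta(d)$, we get $\alpha\ge c\nu^2d/s$. For $c_1<c$ this contradicts the failure of (5).

**The term $\sqrt L$.** Suppose first that $L\ge d^2$. Choose $N$ as above with $K=\sqrt L$, and use periods of $H=\lfloor c'q/\nu^2\rfloor$ slots. Each slot shows a uniformly random $x_i$ with a $\pm1$ label of mean $\theta_i$. For small $c'$ we have $L^*\le QH\le L$.

Fix a slot, and let $\hat y$ be its model's prediction on $x_i$. Shifting $\theta_i$ by $\nu$ changes the law of the period by relative entropy $O(H\nu^2/q)=O(c')$. Lemma 2 and Pinsker's inequality give
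$$
\Pr\bigl[|\hat y-\theta_i-\nu|<\nu/2\bigr]\ge\Pr\bigl[|\hat y-\theta_i|<\nu/2\bigr]-0.02 .
$$
The two events are disjoint, so the second has probability at most $0.51$. The regret is therefore $\Omega(\nu^2QH)=\Omega(\sqrt L)$.

If $L<d^2$, show each of $K=\lfloor\sqrt L\rfloor$ coordinate vectors $K$ times. Use $\pm1$ labels whose means are independent random signs times $1/(4\sqrt K)$. By Pinsker's inequality each sign is misjudged with constant probability throughout. Each of the $K^2$ slots then costs $\Omega(1/K)$. ∎

### 8.5 Proofs of the Corollaries

**Corollary 1.** The first bound in Theorem 1 is at most $\gamma T$ when $m\le c\gamma^2T^2/L$. The second is at most $\gamma T$ when $m\le\gamma^{3/2}T/\mathrm{polylog}(dT)$. Conversely, if $m\ge C(s/d)^2m_\gamma$, both terms in the minimum of Theorem 2 are at least $\sqrt C(s/d)\gamma T$. For large $C$ the regret exceeds $\gamma T$. ∎

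**Corollary 2.** By Section 8.1, epoch $j$ is certified and has regret $\widetilde O(2^{j/2})$. Sum over epochs. For the converse, begin with $\lfloor T/2\rfloor$ blanks. The pair then has capacity $\Omega(T^b)$ on the remaining slots. We may assume $b<1/2$, so $T\ge d^3$ ensures the hypotheses of Theorem 2. The regret is $\widetilde\Omega(T^{(1+2b)/3})$, and $(1+2b)/3>1/2$. ∎
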